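# Ranking and Sign Identification at the Rate of the Static Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-budget identification, the static oracle is the best non-adaptive allocation of the samples, chosen with knowledge of the instance. For best arm identification, no strategy attains its error exponent on all instances. We prove that for the complete ranking of Gaussian arms one strategy does, with no loss in the constant. The same holds for finding the signs of any finite family of affine functions in any linear bandit. We also prove a converse: a task with a piecewise linear decision boundary allows the oracle to be matched for every set of arms if and only if that boundary is a union of whole hyperplanes.

## 1 Introduction

An experimenter may take $n$ noisy measurements of an unknown vector, choosing each one in view of the previous outcomes, and must then answer a question about the vector. If the measurements are allocated in fixed proportions, the probability of a wrong answer decays exponentially in $n$, at a rate computed by Glynn and Juneja (2004). The best proportions depend on the unknown vector, and the procedure that uses them is called the *static oracle*. Can a single adaptive strategy do as well as the static oracle on every instance? Qin (2022) posed this question for best arm identification, and Degenne (2023) formulated it for general tasks. Its fixed-confidence analogue has a positive answer (Garivier and Kaufmann, 2016). A fixed budget is more delicate, because the rare runs in which the proportions are badly estimated can dominate the probability of error.

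The published answers are mostly negative. Best arm identification with $K$ arms loses a factor of order $\log K$ (Carpentier and Locatelli, 2016; Degenne, 2023), and Goldberger (2026) showed that there is a loss for every $K\ge3$. The published positive cases that we know of are those in which the optimal proportions do not depend on the instance, such as the comparison of two Gaussian arms (Kaufmann et al., 2016).

For other tasks the available guarantees fall short of the oracle. Degenne left open the thresholding problem of Locatelli et al. (2016), for which Ouhamma et al. (2021) obtain one quarter of the oracle exponent. Wu et al. (2024) give a gap-based bound for its linear version. For the complete ranking of the arms, a goal that goes back to Bechhofer (1954), the optimal static proportions were studied by Xiao et al. (2014). General techniques also lose something. The conversion from fixed confidence of Balagopalan et al. (2026) costs logarithmic factors, and the best arm strategy of Komiyama et al. (2025) is guaranteed to reach half of a game-theoretic upper bound on the exponent.

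We give a positive answer for every task that consists in finding the signs of finitely many affine functions of the unknown vector. This covers complete ranking, comparisons with a control, any other list of contrasts, and level sets in linear bandits. The exponent we obtain is at least that of the static oracle, whatever the dimension, the arms and the functions. For ranking, the constant cannot be improved as the number of arms grows. The main step is a variance inequality for the oracle rate (Theorem 1). Our strategy has running time exponential in the dimension, so the result concerns statistical efficiency only.

We then determine how far this phenomenon extends. Among tasks with a piecewise linear boundary, the oracle can be matched for all sets of arms exactly when the boundary is a union of whole hyperplanes. For tasks that depend only on the order of the means, the same criterion is exact in the ordinary Gaussian bandit. In particular, among all the goals of splitting the arms into ordered groups of prescribed sizes, complete ranking is the only one for which the oracle can be matched.

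## 2 Problem setup

The set of arms $\mathcal X\subset\mathbb R^d$ is finite and spans $\mathbb R^d$. In round $t=1,\dots,n$ the learner selects $x_t\in\mathcal X$ and observes
$$Y_t=\langle x_t,\theta^*\rangle+\xi_t ,$$
where $\theta^*$ is unknown. Conditionally on the past and on $x_t$, the noise satisfies $\mathbb E e^{u\xi_t}\le e^{u^2/2}$ for all real $u$. In the impossibility results the noise is independent standard Gaussian. The *ordinary bandit* with $K$ arms is the case where $\mathcal X$ is the canonical basis of $\mathbb R^K$. Known unequal variances are covered by rescaling the arms.

We are given affine functions $f_j(\theta)=\langle a_j,\theta\rangle-b_j$, $j=1,\dots,J$, called *tests*, whose zero sets $H_j$ are distinct hyperplanes. The set of instances is $\Theta=\mathbb R^d\setminus\bigcup_jH_j$, and its connected components are the *cells*. A *task* is a nonconstant function $g$ on $\Theta$ that is constant on each cell. After round $n$ the learner outputs a guess for $g(\theta^*)$. We write $e_n(\theta^*)$ for the probability that the guess is wrong. A strategy specifies an algorithm for each budget $n$, and its error exponent is
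$$\Gamma(\theta)=\liminf_{n\to\infty}\frac1n\log\frac1{e_n(\theta)} .$$

For a probability vector $w$ on $\mathcal X$, let
$$\|v\|_w^2=\sum_{x}w_x\langle x,v\rangle^2,\qquad \|v\|=\max_x|\langle x,v\rangle| ,$$
and define
$$r_g(\theta)=\max_w\ \inf_{\lambda\in\Theta:\ g(\lambda)\ne g(\theta)}\|\theta-\lambda\|_w^2 .$$
The maximum exists because the infimum is upper semicontinuous in $w$. With Gaussian noise, $r_g(\theta)/2$ is the exponent of the static oracle, which samples in the best fixed proportions and answers according to the least squares estimate. It is also the inverse of the fixed-confidence characteristic time. We say that a strategy *matches the oracle* if
$$\Gamma(\theta)\ge r_g(\theta)/2\qquad\text{for every }\theta\in\Theta .$$

In *sign identification* the learner must find the cell of $\theta^*$, that is, the signs of all the tests. We then drop the subscript and write
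$$r(\theta)=\max_w\ \inf_{\lambda\in\bigcup_jH_j}\|\theta-\lambda\|_w^2 ,$$
which makes sense on all of $\mathbb R^d$. The tests $\langle x,\theta\rangle-\tau$, $x\in\mathcal X$, give linear thresholding. In the ordinary bandit, the tests $\theta_i-\theta_1$ give comparisons with a control, and the tests $\theta_i-\theta_j$, $i<j$, give complete ranking. In the last case
$$r(\theta)=\max_w\min_{i<j}\frac{(\theta_i-\theta_j)^2}{1/w_i+1/w_j}.$$

We will use two properties of $r$. First, $r$ is positive exactly on $\Theta$, and since $\|\cdot\|_w\le\|\cdot\|$,
$$\big|\sqrt{r(\theta)}-\sqrt{r(\theta')}\big|\le\|\theta-\theta'\| .\tag{1}$$
Second, let $w(\theta)$ be a maximizer in the definition of $r(\theta)$. For every $j$ and every $v\in\mathbb R^d$,
$$r(\theta)\,\langle a_j,v\rangle^2\le f_j(\theta)^2\,\|v\|_{w(\theta)}^2 .\tag{2}$$
Indeed, if $\langle a_j,v\rangle\neq0$, then the point $\theta-f_j(\theta)v/\langle a_j,v\rangle$ lies on $H_j$.

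Section 3 treats sign identification, and Section 4 treats general tasks and lower bounds.

## 3 Sign identification

Our algorithm, Balanced Pairs, is given in Figure 1. It maintains weights on pairs of candidate instances that lie in different cells. Each pair is viewed as a two-point distribution whose mean lies on a hyperplane separating the two points. The weights thus define a mixture distribution on instances, and the algorithm pulls the arm whose mean has the largest variance under this mixture. A candidate $\theta$ is scored by its squared error minus a bonus proportional to $r(\theta)$. More evidence is therefore needed to discard an easy instance, as the target exponent demands.

Several ingredients are classical. The update is exponential weighting (Vovk, 1990; Littlestone and Warmuth, 1994), and sampling where the predictive variance is largest is a standard rule in active learning (MacKay, 1992). Geometric averaging of two likelihoods goes back to Chernoff (1952), and a model-dependent bonus in the exponent is used by Zhang (2022) for regret minimization.

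> **Parameters:** $B\ge1$ and an even integer $p\ge8B^2$. Set $\varepsilon=7B^2/p$ and $\delta=B/n$.
>
> **Candidates.** Take a $\delta$-net, for the norm $\|\cdot\|$, of the ball $\{\|\theta\|\le B\}$, consisting of at most $(3n)^d$ points of the ball. Let $\mathcal N$ be the set of its points that lie in $\Theta$.
>
> **Pairs.** Let $\mathcal K$ be the set of pairs of points of $\mathcal N$ lying in different cells. For each $k=\{\theta,\theta'\}\in\mathcal K$, fix a test $f$ with $f(\theta)f(\theta')<0$, and let $P_k$ be the distribution on $\{\theta,\theta'\}$ under which $f$ has mean zero. If $\mathcal K$ is empty, output a cell containing $\mathcal N$ and stop.
>
> **Scores.** Let $L_t(\theta)=\sum_{s\le t}(Y_s-\langle x_s,\theta\rangle)^2-(1-\varepsilon)\,t\,r(\theta)$.
>
> For $t=1,\dots,n$:
>
> 1. Let $\pi_t$ be the distribution on $\mathcal K$ with $\pi_t(k)\propto\exp\big(-\frac1{2p}\mathbb E_{P_k}L_{t-1}\big)$, and let $Q_t=\sum_k\pi_t(k)P_k$.
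> 2. Pull $x_t\in\arg\max_{x\in\mathcal X}\operatorname{Var}_{\theta\sim Q_t}\langle x,\theta\rangle$.
>
> **Output:** the cell of a point $\hat\theta\in\arg\min_{\theta\in\mathcal N}L_n(\theta)$.

*Figure 1: The Balanced Pairs algorithm. The net exists by the volume bound $(1+2B/\delta)^d\le(3n)^d$.*

Call a finitely supported distribution on $\Theta$ *balanced* if some test has mean zero under it. The following inequality shows that the arm selected in step 2 always has enough variance to pay for the bonus.

**Theorem 1.** *If $Q$ is a finite mixture of balanced distributions, then*
$$\mathbb E_{\theta\sim Q}\,r(\theta)\le\max_{x\in\mathcal X}\operatorname{Var}_{\theta\sim Q}\langle x,\theta\rangle .$$

**Proof.** Fix balanced distributions $P_1,\dots,P_N$. For a probability vector $\pi$, let $Q=\sum_k\pi_kP_k$, let $m$ be the mean of $Q$, and define for $\theta\in\Theta$
$$s(\theta)=\mathbb E_{\lambda\sim Q}\|\lambda-m\|_{w(\theta)}^2=\sum_xw_x(\theta)\operatorname{Var}_{\lambda\sim Q}\langle x,\lambda\rangle .$$
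Apply (2) with $v=\lambda-m$ and average over $\lambda\sim Q$. For every test $f$ this gives
$$r(\theta)\operatorname{Var}_Q(f)\le f(\theta)^2s(\theta).\tag{3}$$
A test that balances a component of positive weight takes both signs under $Q$, so it has positive variance. Hence $s(\theta)>0$, and we may set
$$\varphi(\theta)=\frac{r(\theta)}{s(\theta)},\qquad R(\pi)=\mathbb E_Q\,\varphi .$$
Since $s(\theta)\le\max_x\operatorname{Var}_Q\langle x,\cdot\rangle$, it is enough to prove that $R(\pi)\le1$ for every $\pi$.

The function $R$ is continuous on the simplex. From now on, let $\pi$ be a maximizer and write $R=R(\pi)$. As $R=\sum_k\pi_k\mathbb E_{P_k}\varphi$, there is an index $k$ with $\pi_k>0$ such that
$$z:=\mathbb E_{P_k}\varphi\in(0,R].$$

We first write the optimality condition in the direction of $P_k$. Let $m_k$ be the mean of $P_k$, and let $s_k(\theta)=\mathbb E_{\lambda\sim P_k}\|\lambda-m\|^2_{w(\theta)}$. Because $\pi_k>0$, the measure $(1-t)Q+tP_k$ is a mixture of $P_1,\dots,P_N$ for all $t$ in a neighborhood of zero. For this mixture, $s(\theta)$ is replaced by
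$$(1-t)s(\theta)+t\,s_k(\theta)-t^2\|m_k-m\|_{w(\theta)}^2 .$$
The derivative of $R$ at $t=0$ must vanish, so
$$0=z-R-\mathbb E_Q\Big[\frac{r\,(s_k-s)}{s^2}\Big],\qquad\text{that is,}\qquad z=\mathbb E_Q\Big[\frac{r\,s_k}{s^2}\Big].\tag{4}$$

Now let $f$ be a test with $\mathbb E_{P_k}f=0$, and put
$$c=f(m),\qquad \sigma^2=\mathbb E_{P_k}f^2,\qquad \tau^2=\operatorname{Var}_Q(f)>0 .$$
Then $\mathbb E_Qf^2=\tau^2+c^2$ and $\mathbb E_{P_k}(f-c)^2=\sigma^2+c^2$. Applying (2) with $v=\lambda-m$ and averaging over $\lambda\sim P_k$ gives
$$r(\theta)(\sigma^2+c^2)\le f(\theta)^2s_k(\theta).$$
We substitute this in (4) and use the Cauchy–Schwarz inequality:
$$z\ \ge\ (\sigma^2+c^2)\,\mathbb E_Q\Big[\frac{\varphi^2}{f^2}\Big]\ \ge\ (\sigma^2+c^2)\,\frac{(\mathbb E_Q\varphi)^2}{\mathbb E_Qf^2}\ =\ R^2\,\frac{\sigma^2+c^2}{\tau^2+c^2}.$$
Moreover, (3) reads $\tau^2\varphi\le f^2$, and averaging it under $P_k$ gives $\sigma^2\ge\tau^2z$. Therefore
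$$z\ \ge\ R^2\,\frac{\tau^2z+c^2}{\tau^2+c^2}\ \ge\ R^2\min(z,1).$$
If $z\le1$, dividing by $z$ gives $R\le1$. If $z>1$, then $R\ge z\ge R^2$, and again $R\le1$. ∎

**Theorem 2.** *For any set of arms, any family of tests, and any $\theta^*\in\Theta$ with $\|\theta^*\|\le B$, Balanced Pairs satisfies*
$$e_n(\theta^*)\le(3n)^{3pd}\exp\left(-\Big(1-\frac{7B^2}{p}\Big)\frac{n\,r(\theta^*)}2\right).$$
*With $B=\max(1,\log n)$ and $p$ the smallest even integer that is at least $8B^2\sqrt n$, it needs no information about $\theta^*$ and it matches the oracle.*

**Proof.** With the stated tuning, we have $\|\theta^*\|\le B$ for large $n$, $\varepsilon\le n^{-1/2}$, and $p\log(3n)=o(n)$. So the second claim follows from the first.

Write $r^*=r(\theta^*)$. If $\sqrt{r^*}\le\delta$, then $nr^*/2\le B^2/2$ and the bound exceeds one. Assume therefore that $\sqrt{r^*}>\delta$, and let $\theta_0$ be a point of the net within distance $\delta$ of $\theta^*$. By (1), $r$ is positive on the segment from $\theta^*$ to $\theta_0$. Hence $\theta_0$ belongs to $\mathcal N$ and to the cell of $\theta^*$. Also by (1),
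$$r(\theta_0)\ge r^*-2\delta\sqrt{r^*}.\tag{5}$$
If $\mathcal K$ is empty, the output is correct. Otherwise some hyperplane meets the ball of radius $B$, and (1) shows that $r\le4B^2$ on this ball.

Consider the process
$$\Psi_t=\exp\Big(\frac12\sum_{s\le t}\xi_s^2\Big)\bigg(\sum_{k\in\mathcal K}\exp\Big(-\frac1{2p}\mathbb E_{P_k}L_t\Big)\bigg)^p,\qquad\Psi_0=|\mathcal K|^p\le(3n)^{2pd}.$$
We show that it is a supermartingale, and then that an error forces it to be large.

*The supermartingale property.* Condition on the first $t-1$ rounds, which determine $\pi_t$ and $x=x_t$. Let $k_1,\dots,k_p$ be independent draws from $\pi_t$, and let $\hat Q=\frac1p\sum_iP_{k_i}$. Expanding the $p$-th power gives
$$\frac{\Psi_t}{\Psi_{t-1}}=\mathbb E_{k_1,\dots,k_p}\exp\Big(\frac{\xi_t^2}2-\frac12\mathbb E_{\hat Q}(Y_t-\langle x,\theta\rangle)^2+\frac{1-\varepsilon}2\,\mathbb E_{\hat Q}r\Big).$$
With $D=\mathbb E_{\hat Q}\langle x,\theta-\theta^*\rangle$ we have
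$$\mathbb E_{\hat Q}(Y_t-\langle x,\theta\rangle)^2=(\xi_t-D)^2+\operatorname{Var}_{\hat Q}\langle x,\theta\rangle .$$
The noise thus enters only through the factor $e^{D\xi_t-D^2/2}$, whose expectation is at most one. It remains to prove that
$$\mathbb E_{k_1,\dots,k_p}\exp\Big(\frac{1-\varepsilon}2\,\mathbb E_{\hat Q}r-\frac12\operatorname{Var}_{\hat Q}\langle x,\theta\rangle\Big)\le1.\tag{6}$$

For $k,l\in\mathcal K$ let $h(k,l)=\frac12\mathbb E\langle x,\theta-\theta'\rangle^2$, where $\theta\sim P_k$ and $\theta'\sim P_l$ are independent. Then $\operatorname{Var}_{\hat Q}\langle x,\theta\rangle=p^{-2}\sum_{i,i'}h(k_i,k_{i'})$. Define
$$W(k,l)=\frac{1-\varepsilon}{2p}\big(\mathbb E_{P_k}r+\mathbb E_{P_l}r\big)\in\Big[0,\frac{4B^2}p\Big],\qquad U(k,l)=\frac{1-1/p}{p}\,h(k,l)\in\Big[0,\frac{2B^2}p\Big].$$
Dropping the nonnegative terms with $i=i'$ from the variance, we see that the exponent in (6) is at most $p/2$ times the average of $(W-U)(k_i,k_{i'})$ over $i\ne i'$.

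We now use Hoeffding's (1963) argument for U-statistics. The last quantity is the average, over all perfect matchings of $\{1,\dots,p\}$, of the sum of $W-U$ over the matched pairs. Within one matching, the $p/2$ terms are independent. By Jensen's inequality, the left side of (6) is therefore at most $(\mathbb Ee^{W-U})^{p/2}$, where $k$ and $l$ are independent draws from $\pi_t$.

Let $V=\operatorname{Var}_{Q_t}\langle x,\theta\rangle$. We have $\mathbb EU=(1-1/p)V/p$. By Theorem 1 and the choice of $x$, we also have $\mathbb EW\le(1-\varepsilon)V/p$. Since $e^u\le1+u+u^2$ for $u\le1$, and $(W-U)^2\le W^2+U^2$,
$$\mathbb Ee^{W-U}\le1+\frac Vp\left[(1-\varepsilon)\Big(1+\frac{4B^2}p\Big)-\Big(1-\frac1p\Big)\Big(1-\frac{2B^2}p\Big)\right].$$
The first product in the bracket is at most $1-3B^2/p$, and the second is at least $1-3B^2/p$. This proves (6).

*The probability of error.* If the output is wrong, then $k=\{\theta_0,\hat\theta\}$ belongs to $\mathcal K$, and $\mathbb E_{P_k}L_n\le L_n(\theta_0)$ by the definition of $\hat\theta$. Let $u_t=\langle x_t,\theta_0-\theta^*\rangle$, so that $|u_t|\le\delta$. Keeping only this pair in $\Psi_n$, we obtain
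$$\log\Psi_n\ge\sum_{t\le n}\Big(u_t\xi_t-\frac{u_t^2}2\Big)+\frac{1-\varepsilon}2\,n\,r(\theta_0).$$
By the Chernoff bound for sub-Gaussian martingales, $\sum_tu_t\xi_t\ge-n\delta\sqrt{r^*}$ except with probability $e^{-nr^*/2}$. When this holds, (5) shows that an error implies
$$\log\Psi_n\ge\frac{1-\varepsilon}2\,nr^*-2n\delta\sqrt{r^*}-\frac{n\delta^2}2\ge\frac{1-\varepsilon}2\,nr^*-5B^2 .$$
Markov's inequality now gives
$$e_n(\theta^*)\le e^{-nr^*/2}+(3n)^{2pd}\,e^{5B^2}\,e^{-(1-\varepsilon)nr^*/2}.$$
The theorem follows, since $2e^{5B^2}\le e^p\le(3n)^{pd}$. ∎

## 4 General tasks and lower bounds

A *wall* of $H_j$ is a connected component of $H_j\setminus\bigcup_{i\ne j}H_i$. Each wall borders two cells, and it is *active* for the task $g$ if $g$ differs on these two cells. We call $g$ *full* if, for each $j$, the walls of $H_j$ are all active or all inactive. Equivalently, the decision boundary of $g$ is a union of whole hyperplanes.

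The negative results rest on a known change of measure bound (Komiyama et al., 2022; Degenne, 2023). If $e_n(\lambda)\to0$, then there is a probability vector $w$ on the arms such that
$$\Gamma(\theta)\le\tfrac12\|\theta-\lambda\|_w^2\qquad\text{for all }\theta\in\Theta\text{ with }g(\theta)\ne g(\lambda).\tag{7}$$
We recall the argument. Let $w^{(n)}$ be the expected sampling proportions under $\lambda$. The data processing inequality, applied to the event that the output is $g(\lambda)$, gives
$$\frac n2\|\theta-\lambda\|^2_{w^{(n)}}\ge(1-e_n(\lambda))\log\frac1{e_n(\theta)}-\log2 .$$
Any limit point $w$ of the sequence $w^{(n)}$ then satisfies (7).

**Theorem 3.** *Let $g$ be a task.*

1. *If $g$ is full, then for every set of arms some strategy matches the oracle.*
2. *If $g$ is not full, then there is a set of $d$ arms for which no strategy matches the oracle.*
3. *If $g$ is not full and all tests have the form $\theta_i-\theta_j$, then no strategy matches the oracle in the ordinary bandit.*

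**Proof.** Suppose that $g$ is full. Keep only the hyperplanes whose walls are active, and let $r$ be the rate of sign identification for this reduced family. Two instances in the same reduced cell can be joined by a path that meets the hyperplanes only in finitely many points of inactive walls. So the reduced cell determines $g$.

Next, fix $\theta\in\Theta$. At least one side of every active wall has an answer different from $g(\theta)$, and the walls of a hyperplane are dense in it. The retained hyperplanes therefore lie in the closure of $\{\lambda:g(\lambda)\ne g(\theta)\}$, which gives $r_g(\theta)\le r(\theta)$. The first claim follows from Theorem 2.

Suppose now that $g$ is not full. Then some hyperplane $H$ contains a point $z$ of an active wall and a point $y$ of an inactive wall. We put the two remaining claims in a common form.

- For the second claim, take as arms a basis whose first vector is normal to $H$, and use the means of the arms as coordinates. We obtain an ordinary bandit in which $H=\{\theta_1=b\}$ for some $b$. Set $I=\{1\}$ and let $v$ be the first basis vector.
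- For the third claim, $H=\{\theta_i=\theta_j\}$. Set $I=\{i,j\}$ and let $v$ have entries $v_i=1$, $v_j=-1$ and zeros elsewhere. Walls are invariant under adding a constant to all coordinates, so we may assume that $y_i=z_i$.

In both cases $y$ and $z$ agree on the coordinates in $I$. The task takes a single value near $y$, and two different values on the two sides of $H$ near $z$. After changing the sign of $v$ if necessary, the value $g_+$ that it takes at $z+sv$ for small $s>0$ differs from its value near $y$.

Assume that some strategy matches the oracle. Since $r_g>0$ on $\Theta$, its probability of error tends to zero on every instance. Apply (7) at $\lambda=z+sv$, and let $s\downarrow0$ along a sequence for which the weights converge. The limit $w$ satisfies
$$r_g(\theta)\le\|\theta-z\|_w^2\qquad\text{whenever }g(\theta)\ne g_+ .\tag{8}$$

We claim that $w$ is supported on $I$. Fix $\gamma\in(0,1)$, and let $w'$ spread a mass $1-\gamma$ uniformly on $I$ and a mass $\gamma$ uniformly on all the arms. Take $\theta=z-sv$ with $s>0$ small. Inside a fixed small ball around $z$, every instance whose answer differs from $g(\theta)$ lies across $H$, at squared $w'$-distance at least $(1-\gamma)s^2$ from $\theta$. Instances outside this ball stay at a $w'$-distance bounded away from zero as $s\downarrow0$. For small $s$, (8) therefore yields
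$$(1-\gamma)s^2\le r_g(z-sv)\le s^2\sum_{i\in I}w_i .$$
Since $\gamma$ is arbitrary, the claim follows.

Consequently $\|y-z\|_w=0$. Now let $\theta\in\Theta$ tend to $y$ in (8). The right side tends to zero. The left side stays bounded away from zero, as one sees by using uniform weights, because $g$ is constant near $y$. This is a contradiction. ∎

As an example, consider the task of splitting $K$ arms into at least two ordered groups of prescribed sizes. A wall of $\{\theta_i=\theta_j\}$ is active exactly when the two tied ranks belong to different groups, and the tie can occur at any two consecutive ranks. The task is thus full if and only if every group is a singleton. So the oracle can be matched for complete ranking, and it cannot be matched for top-$m$ selection when $K\ge3$. For $m=1$ this impossibility is due to Goldberger (2026).

Finally, an adaptive strategy may do better than the static oracle, so one can ask whether the exponent in Theorem 2 could be multiplied by a universal constant larger than one. This is already impossible for ranking.

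**Theorem 4.** *Consider complete ranking in the ordinary bandit with an even number $K\ge8$ of arms. For every strategy there is an instance $\theta$ with*
$$\Gamma(\theta)\le\big(1+K^{-1/3}\big)^2\big(1+4K^{-1/3}\big)\,\frac{r(\theta)}2 .$$

**Proof.** Let $\lambda=(1,2,\dots,K)$ and $s=K^{-1/3}\le1/2$. If $\Gamma(\lambda)=0$, take $\theta=\lambda$. Otherwise let $w$ be given by (7). There is an odd index $i$ with $w_i+w_{i+1}\le2/K$. Put $\alpha=w_{i+1}/(w_i+w_{i+1})$, or $\alpha=1/2$ if both weights vanish. Let $\theta$ agree with $\lambda$ except for
$$\theta_i=i+\alpha(1+s),\qquad\theta_{i+1}=i+1-(1-\alpha)(1+s).$$
Then $\theta_i-\theta_{i+1}=s$, so the two instances have different rankings, and
$$2\Gamma(\theta)\le\|\theta-\lambda\|_w^2\le(1+s)^2\,\frac{w_i+w_{i+1}}4\le\frac{(1+s)^2}{2K}.$$

Under $\theta$, any two means differ by at least $s$. They differ by at least one unless both indices lie in $\{i-1,\dots,i+2\}$. Give weight $2/s^2$ to the arms with these indices and weight $2$ to the others, and normalize. This allocation shows that
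$$r(\theta)\ge\frac1{2K+8/s^2}=\frac1{2K(1+4s)} .$$
Combining the last two displays proves the theorem. ∎
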